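\documentclass{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\GG}{\mathcal{G}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\JJ}{\mathcal{J}}
\newcommand{\Ch}{\mathrm{Ch}}
\newcommand{\Sib}{\mathrm{Sib}}
\newcommand{\Anc}{\mathrm{Anc}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{When Can Proxy Experiment Design Beat Exhaustive Search?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A causal effect that observational data leave undetermined can often be identified by experimenting on cheaper proxy variables.
\citet{elahi} gave solver-based methods that find the cheapest such experiment quickly in simulations, but with no worst-case guarantee better than trying all $2^n$ sets of variables.
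We ask whether such a guarantee is possible, and find that the answer depends on the number of districts of the query.
For one district, we give a deterministic dynamic program that runs in time $O^*(1.995^n)$ for all graphs and costs.
For several districts, we prove unconditionally that no dynamic program built from minima and sums can do the same: for every $\varepsilon>0$, some queries with two treatments and a constant number of districts require $(2-\varepsilon)^n$ operations.
We also show that finding the cheapest experiment that admits a valid adjustment set is NP-hard, and solve this problem in time $O^*(1.79^n)$ for any number of districts.
\end{abstract}

\section{Introduction}

Hidden confounding can prevent the identification of a causal effect, and randomizing the treatment may be too expensive.
\citet{akbari} proposed to intervene on other variables instead, chosen to minimize the total cost.
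This is the problem of minimum-cost intervention for causal effect identification (MCID).
It amounts to intersecting every \emph{hedge}, a graphical obstruction to identification.
One intervention can remove many other variables from all hedges, through a chain reaction that alternates between causal and confounding edges.

\begin{example}\label{ex:chain}
\textbf{(A chain reaction)}
Consider the effect of $x$ on $y$ in the graph with edges
\[
p\to u,\qquad w\to u\to x\to y,\qquad u\leftrightarrow p\leftrightarrow y,\qquad x\leftrightarrow w\leftrightarrow y.
\]
The five vertices form a hedge.
After an intervention on $p$, the vertex $u$ has no bidirected edge and lies in no hedge.
Without $u$, the vertex $w$ has no child, and without $w$, the vertex $x$ has no bidirected edge.
Thus an experiment on $p$ identifies the effect.
\end{example}

\citet{akbari} proved that MCID is NP-hard and solved it through a sequence of hitting set problems.
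\citet{elahi} replaced this sequence with one MaxSAT instance or one integer program, and reported speedups of several orders of magnitude.
In the worst case, however, the best bound we know of for a single district comes from testing all $2^n$ sets of variables.
Can exhaustive search be beaten on \emph{every} causal graph?

For a few simpler deletion problems the corresponding answer is yes.
The barrier was broken by \citet{razgon} for directed feedback vertex set, with base $1.9977$.
See \citet{chitnis} for problems with terminals, and \citet{xiao} for weighted directed multiway cut, with base $1.9985$.
The obstructions in these problems are paths or cycles.
A hedge must be connected in two different edge sets at once, and we know of no size-preserving reduction from MCID to any of them.

We answer the question for the three design problems formulated by \citet{elahi}.
\begin{itemize}
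\item For one district, we solve MCID in time $O^*(1.995^n)$ (Theorem~\ref{thm:single}).
The algorithm is a \emph{pure} dynamic program, meaning that it processes the costs only through a fixed sequence of minima and sums.
\item For $r$ districts, the best base attainable by a pure dynamic program tends to $2$ as $r$ grows, even with two treatments (Theorem~\ref{thm:lower}).
This requires no complexity assumption.
We also show that any algorithm with a base below $2$ for all $r$ would yield one for hitting set of every fixed width (Theorem~\ref{thm:reduction}).
\item For identification by adjustment, the polynomial-time algorithm of \citet{elahi} is optimal relative to a sufficient graphical criterion.
We give the complete criterion.
The unrestricted problem turns out to be NP-hard, and we solve it in time $O^*(1.79^n)$ (Theorem~\ref{thm:adjust}).
\end{itemize}

\section{Problem formulation}

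Let $\GG$ be an acyclic directed mixed graph (ADMG) on a set $V$ of $n$ vertices.
For $B\subseteq V$, let $\Ch(B)$ be the set of all children of members of $B$.
Let $\Sib(B)$ be the set of all their \emph{siblings}, that is, their neighbors along bidirected edges.
We write $\Anc_W(B)$ for the ancestors of $B$ in the induced subgraph $\GG[W]$, including $B$.
A set $W$ is a \emph{district} if the bidirected edges of $\GG[W]$ connect it.
The notation $O^*$ hides factors polynomial in the input length.

The query is $\mathbb{P}_X(Y)$, for disjoint sets $X$ of treatments and $Y$ of outcomes.
Put $S=\Anc_{V\setminus X}(Y)$.
The maximal districts $S_1,\dots,S_r$ of $\GG[S]$ are the \emph{districts of the query}.

\begin{definition}[Hedge; \citealp{akbari}]
A district $F\supsetneq S_\ell$ is a hedge for $S_\ell$ if $F=\Anc_F(S_\ell)$.
An experiment $I\subseteq V$ \emph{identifies} $S_\ell$ if it avoids $S_\ell$ and meets every hedge for $S_\ell$.
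\end{definition}

A family of experiments identifies $\mathbb{P}_X(Y)$ if and only if each $S_\ell$ is identified by one of its members \citep{lee,kivva}.
Each vertex has a cost $C(v)\in[0,\infty]$, and $C(I)=\sum_{v\in I}C(v)$.
MCID asks for a family attaining
\begin{equation}\label{eq:mcid}
\OPT(C)=\min\Big\{\sum_{I\in\mathcal{I}}C(I):\ \text{each $S_\ell$ is identified by some $I\in\mathcal{I}$}\Big\}.
\end{equation}
The union of all hedges for a district, called its hedge hull, is computable in polynomial time \citep{akbari}.
In particular, any given experiment can be tested in polynomial time.

We use the standard model of pure dynamic programming \citep{jerrum,jukna}.

\begin{definition}[$(\min,+)$ circuit]
Fix $\GG$, $X$ and $Y$.
A $(\min,+)$ circuit has the costs $C(v)$ and real constants as inputs, and each other gate returns the minimum or the sum of two earlier gates.
It \emph{solves} the instance if it outputs $\OPT(C)$ for all $C\in\mathbb{R}_{\geq0}^V$.
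Its size is its number of gates.
\end{definition}

The circuit may depend on the graph in any way, so a lower bound on its size allows for unlimited preprocessing of the graph.
The following routine bound is our baseline.
All proofs are in Appendix~\ref{app:proofs}.

\begin{proposition}\label{prp:base}
MCID can be solved in time $O^*(2^n+3^r)$, by constructing and evaluating a $(\min,+)$ circuit.
\end{proposition}

\section{Worst-case complexity of the min-cost intervention problem}

\subsection{A single district}\label{sec:single}

Suppose that $S$ is a district, so that one experiment suffices.
Let $N$ be the set of vertices outside $S$ that lie in a hedge, put $m=|N|\leq n$, and replace $\GG$ with $\GG[N\cup S]$.
For $U\subseteq N$, let $h(U)$ be the set of vertices of $U$ that lie in a hedge contained in $U\cup S$.
We call $I\subseteq N$ \emph{feasible} if $h(N\setminus I)=\emptyset$.
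The least cost $T(U)$ of meeting all hedges inside $U\cup S$ satisfies
\begin{equation}\label{eq:table}
T(U)=\begin{cases}
0&\text{if }h(U)=\emptyset,\\
\min_{v\in U}\big(C(v)+T(U\setminus\{v\})\big)&\text{otherwise.}
\end{cases}
\end{equation}
We can afford to tabulate $T$ on all sets of size at most
\[
k=\lceil0.4625\,m\rceil.
\]
The difficulty is to get from $N$ to this table without visiting the sets of size about $m/2$.

\begin{definition}[Handle]
A handle of a feasible set $I$ is a subset $J\subseteq I$ with $|h(N\setminus J)|\leq k$.
\end{definition}

\begin{lemma}\label{lem:handles}
Given only the graph, one can list in time $O^*(1.9944^m)$ a family $\JJ$ of subsets of $N$ that contains a handle of every feasible set.
\end{lemma}

To see the idea, follow the chain reaction caused by $I$ until it has removed $m-2k$ vertices outside $I$.
If at most $k$ interventions were responsible, then some $k$-subset of $I$ is a handle.
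Otherwise the responsible interventions form a handle, and we describe them through the vertices that they removed.
This is cheap unless the last step removed a large district all at once.
In that case the remaining bidirected graph has two separate sides, one containing that district and one containing $S$.
We show that exploring \emph{either} side yields a handle, so it suffices to explore the smaller one.
Algorithm~\ref{alg:explore} performs the exploration.

Exploring the smaller side is the idea by which \citet{fomin} count minimal separators.
Here the sides are separated partly by vertices that are not intervened on, and the second loop of the algorithm traces the interventions that removed them.
For an earlier use of a trimmed dynamic program over subsets, see \citet{kitsunai}.

\begin{algorithm}[t]
\caption{Branching exploration from a start set $Z$, where $Z=S$ or $Z=\{v\}\subseteq N$}\label{alg:explore}
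\begin{algorithmic}[1]
\State Fix an order on $N$, and mark the vertices of $Z$ as \textsf{core}
\While{an unmarked vertex of $N$ is a sibling of a \textsf{core} vertex}
\State Take the first such vertex and branch on its mark: \textsf{core}, \textsf{directed} or \textsf{intervene}
\EndWhile
\While{an unmarked vertex of $N$ is a child of a \textsf{directed} vertex or a sibling of a \textsf{bidirected} vertex}
\State Take the first such vertex and branch on its mark: \textsf{directed}, \textsf{bidirected} or \textsf{intervene}
\EndWhile
\State \Return the set of vertices marked \textsf{intervene}
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:single}
If the query has one district, then
\begin{equation}\label{eq:formula}
\OPT(C)=\min\big\{C(J)+T(h(N\setminus J)):\ J\in\JJ,\ |h(N\setminus J)|\leq k\big\}.
\end{equation}
Hence the instance has a $(\min,+)$ circuit of size $O(1.995^m)$, and an optimal experiment can be found deterministically in time $O^*(1.995^m)$.
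\end{theorem}

\subsection{Multiple districts}\label{sec:multi}

The SAT formula of \citet{elahi} grows only quadratically with $r$.
One might therefore expect Theorem~\ref{thm:single} to extend to every constant number of districts with the same base.
For pure dynamic programs this is false.

\begin{theorem}\label{thm:lower}
For every $\varepsilon\in(0,1)$ there is a constant $r$ with the following property.
For infinitely many $n$, there are an ADMG on $n$ vertices and a query with two treatments and $r$ districts such that every $(\min,+)$ circuit solving the instance has size at least $(2-\varepsilon)^n$.
\end{theorem}

The proof has two ingredients.
The first encodes a hitting set instance with almost no vertices beyond its elements.
\citet{akbari} already reduced hitting set to MCID, but here we cannot afford even one new vertex per set.
We instead let many sets share the same auxiliary vertices.
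Each district sees only one of the sets attached to them.

\begin{lemma}\label{lem:embed}
For all positive integers $w,\Delta$ and all $\delta>0$, there is a constant $r$ as follows.
Let $\EE$ be a family of nonempty subsets of a $\nu$-element set $\Omega$, each of size at most $w$, such that each element lies in at most $\Delta$ of them.
One can construct in polynomial time
\begin{itemize}
\item an ADMG on at most $(1+\delta)\nu+O(1)$ vertices, including those of $\Omega$,
\item a query with $X=\{x,z\}$ and $r$ districts, and
\item positive integer costs $C_0$ of size at most $2\nu+2$,
\end{itemize}
such that the optimal families, apart from empty experiments, are exactly the families $\{H\cup\{x\}\}$ where $H$ is a minimum-size hitting set of $\EE$.
\end{lemma}

The second ingredient is a set system with many optimal solutions that share little structure.
We identify sets with their indicator vectors, and let $\mathbb{N}$ include $0$.
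A family $\FF\subseteq\{0,1\}^\Omega$ is \emph{$\tau$-thin} if all $B,B'\subseteq\mathbb{N}^\Omega$ with $B+B'\subseteq\FF$ satisfy $\min(|B|,|B'|)\leq\tau$.
Here $B+B'=\{b+b':b\in B,\ b'\in B'\}$.

\begin{lemma}\label{lem:thin}
For every $\delta\in(0,1)$ there are $w,\Delta$ such that, for infinitely many $\nu$, some set system as in Lemma~\ref{lem:embed} has at least $2^{(1-\delta)\nu}$ minimum-size hitting sets, and these form a $2^{2\delta\nu}$-thin family.
\end{lemma}

That thin families require large circuits is due to \citet{gashkov}; see \citet{jukna} for the $(\min,+)$ setting.
We need such a family to be defined by local constraints.
For this we place a gadget on each edge of an expander, in the spirit of \citet{bova}, and encode values by subsets of a fixed size, as \citet{cygan} do.

Lemma~\ref{lem:embed} also has a consequence for unrestricted algorithms.

\begin{theorem}\label{thm:reduction}
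Let $c>1$.
Suppose that, for every fixed $r$, MCID with two treatments, $r$ districts and integer costs of size $O(n)$ can be solved in time $O^*(c^n)$.
Then for all $w$ and $c'>c$, minimum hitting set with $\nu$ elements and sets of size at most $w$ can be solved in time $O^*((c')^\nu)$.
\end{theorem}

\begin{remark}
\citet{cygan} showed that a base below $2$ for all $w$ is equivalent to the failure of the strong exponential time hypothesis.
Theorem~\ref{thm:reduction} is a reduction, and none of our results assumes that hypothesis.
\end{remark}

\section{Exact intervention design for the adjustment criterion}\label{sec:adjust}

Call an experiment $I$ \emph{admissible} if some $Z\subseteq V\setminus(X\cup Y)$ satisfies
\[
\mathbb{P}_X(Y)=\mathbb{E}_{\mathbb{P}_I}\big[\mathbb{P}_I(Y\mid X,Z)\big]
\]
in every model of $\GG$.
\citet[Eq.~(5)]{elahi} pose the problem of finding a cheapest admissible experiment.
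As they do, we assume that redundant treatments have been removed, so that $X$ is exactly the set of parents of $S$ outside $S$.

Their Algorithm~1 optimizes over the experiments that satisfy their Lemma~2.
That criterion does not detect that an intervention can make a collider cease to be an ancestor of $Y$.
In Example~\ref{ex:chain}, the experiment $\{u\}$ is admissible with $Z=\emptyset$, yet it fails their criterion because of the path $x\leftrightarrow w\leftrightarrow y$.
The cost returned can thus exceed the optimum by an arbitrary factor.

A complete criterion follows from those for ordinary adjustment \citep{shpitser,zander}.
For $I\subseteq V\setminus S$, put $X_I=X\setminus I$ and $A_I=\Anc_{V\setminus I}(Y)$.
Note that $A_I\supseteq S\cup X_I$.
Let $M_I$ consist of $\Ch(X_I)\cap S$ and its descendants in $\GG[S]$, and put
\[
L_I=X_I\cup(\Ch(X_I)\setminus S),\qquad R_I=M_I\cup Y\cup\Ch(Y).
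\]

\begin{lemma}\label{lem:criterion}
An experiment $I$ is admissible if and only if it avoids $S$ and
\begin{itemize}
\item[(i)] $\Ch(M_I)\cap A_I\subseteq S$, and
\item[(ii)] no district of $\GG[A_I]$ meets both $L_I$ and $R_I$.
\end{itemize}
\end{lemma}

This criterion involves one computation of ancestors and one of districts, with no further chain reaction.
Once the districts have been guessed, a minimum cut completes the design.

\begin{theorem}\label{thm:adjust}
Finding a cheapest admissible experiment is NP-hard, even with one treatment and one outcome.
For arbitrary $X$ and $Y$, it can be done in time $O^*(1.79^n)$ and polynomial space.
For bounded $|X|$, the time is $O^*(\varphi^n)$, where $\varphi=(1+\sqrt5)/2$.
\end{theorem}

\section{Conclusion}

Exhaustive search can be beaten for single-district queries and for identification by adjustment.
For general queries, no pure dynamic program has a base below $2$.
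These results concern the worst case, and we ran no simulations.
The algorithm of Theorem~\ref{thm:single} uses exponential memory and is not meant to replace the solvers of \citet{elahi} in practice.
We do not know the best base for one district.
Since $r$ depends on $\varepsilon$ in Theorem~\ref{thm:lower}, it also remains open whether each fixed $r\geq2$ admits its own base below $2$.

\begin{thebibliography}{99}\small

\bibitem[Akbari et~al.(2022)]{akbari}
S.~Akbari, J.~Etesami, and N.~Kiyavash.
Minimum cost intervention design for causal effect identification.
\emph{ICML}, 2022. Extended version: arXiv:2205.02232.

\bibitem[Bova et~al.(2014)]{bova}
S.~Bova, F.~Capelli, S.~Mengel, and F.~Slivovsky.
Expander CNFs have exponential DNNF size. arXiv:1411.1995, 2014.

\bibitem[Chitnis et~al.(2017)]{chitnis}
R.~Chitnis, F.~V. Fomin, D.~Lokshtanov, P.~Misra, M.~S. Ramanujan, and S.~Saurabh.
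Faster exact algorithms for some terminal set problems.
\emph{J. Comput. Syst. Sci.}, 88, 2017.

\bibitem[Cygan et~al.(2016)]{cygan}
M.~Cygan, H.~Dell, D.~Lokshtanov, D.~Marx, J.~Nederlof, Y.~Okamoto, R.~Paturi, S.~Saurabh, and M.~Wahlstr\"om.
On problems as hard as CNF-SAT. \emph{ACM Trans. Algorithms}, 12, 2016.

\bibitem[Elahi et~al.(2024)]{elahi}
S.~Elahi, S.~Akbari, J.~Etesami, N.~Kiyavash, and P.~Thiran.
Fast proxy experiment design for causal effect identification. arXiv:2407.05330, 2024.

\bibitem[Fomin and Villanger(2012)]{fomin}
F.~V. Fomin and Y.~Villanger.
Treewidth computation and extremal combinatorics. \emph{Combinatorica}, 32, 2012.

\bibitem[Gashkov and Sergeev(2012)]{gashkov}
S.~B. Gashkov and I.~S. Sergeev.
A method for deriving lower bounds for the complexity of monotone arithmetic circuits computing real polynomials.
\emph{Sbornik: Mathematics}, 203, 2012.

\bibitem[Hoory et~al.(2006)]{hoory}
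S.~Hoory, N.~Linial, and A.~Wigderson.
Expander graphs and their applications. \emph{Bull. Amer. Math. Soc.}, 43, 2006.

\bibitem[Impagliazzo et~al.(2001)]{ipz}
R.~Impagliazzo, R.~Paturi, and F.~Zane.
Which problems have strongly exponential complexity? \emph{J. Comput. Syst. Sci.}, 63, 2001.

\bibitem[Jerrum and Snir(1982)]{jerrum}
M.~Jerrum and M.~Snir.
Some exact complexity results for straight-line computations over semirings. \emph{J. ACM}, 29, 1982.

\bibitem[Jukna(2016)]{jukna}
S.~Jukna.
Tropical complexity, Sidon sets, and dynamic programming. \emph{SIAM J. Discrete Math.}, 30, 2016.

\bibitem[Kitsunai et~al.(2016)]{kitsunai}
K.~Kitsunai, Y.~Kobayashi, K.~Komuro, H.~Tamaki, and T.~Tano.
Computing directed pathwidth in $O(1.89^n)$ time. \emph{Algorithmica}, 75, 2016.

\bibitem[Kivva et~al.(2022)]{kivva}
Y.~Kivva, E.~Mokhtarian, J.~Etesami, and N.~Kiyavash.
Revisiting the general identifiability problem. \emph{UAI}, 2022.

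\bibitem[Lauritzen et~al.(1990)]{lauritzen}
S.~L. Lauritzen, A.~P. Dawid, B.~N. Larsen, and H.-G. Leimer.
Independence properties of directed Markov fields. \emph{Networks}, 20, 1990.

\bibitem[Lee et~al.(2019)]{lee}
S.~Lee, J.~D. Correa, and E.~Bareinboim.
General identifiability with arbitrary surrogate experiments. \emph{UAI}, 2019.

\bibitem[Razgon(2007)]{razgon}
I.~Razgon.
Computing minimum directed feedback vertex set in $O^*(1.9977^n)$. \emph{ICTCS}, 2007.

\bibitem[Shpitser et~al.(2010)]{shpitser}
I.~Shpitser, T.~VanderWeele, and J.~M. Robins.
On the validity of covariate adjustment for estimating causal effects. \emph{UAI}, 2010.

\bibitem[van~der Zander et~al.(2019)]{zander}
B.~van~der Zander, M.~Li\'skiewicz, and J.~Textor.
Separators and adjustment sets in causal graphs: Complete criteria and an algorithmic framework.
\emph{Artificial Intelligence}, 270, 2019.

\bibitem[Xiao(2026)]{xiao}
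M.~Xiao.
Solving (vertex-weighted) directed multiway cut faster than $2^n$. arXiv:2611.31738, 2026.

\end{thebibliography}

\appendix
\section{Proofs}\label{app:proofs}

\subsection{The baseline}

\begin{proof}[Proof of Proposition~\ref{prp:base}]
For a set $D$ of districts, let $c(D)$ be the least cost of one experiment that identifies all of them.
To compute these values, assign each of the $2^n$ experiments to the exact set of districts it identifies, and pass minima from sets to their subsets using $O(r2^r)$ gates.
The least cost $t(D)$ of a family identifying $D$ satisfies $t(\emptyset)=0$ and
\[
t(D)=\min_{\emptyset\neq D'\subseteq D}\big(c(D')+t(D\setminus D')\big),
\]
where we omit the sets $D'$ that no single experiment identifies.
There are at most $3^r$ terms in total.
\end{proof}

\subsection{Results of Section~\ref{sec:single}}

\begin{proof}[Proof of Lemma~\ref{lem:handles}]
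Put $a=m-2k$, so that $a\leq0.075m$.

\emph{The family.}
In Algorithm~\ref{alg:explore}, give the mark \textsf{intervene} weight $0.57$, the mark \textsf{core} weight $0.57^2$, and the other two marks weight $0.105$ each.
The weight of a partial run is the product of the weights of the marks chosen in its branching steps.
Let
\[
\theta=\big(0.57^{0.925}\cdot0.105^{0.075}\big)^m\geq1.992^{-m}.
\]
The family $\JJ$ consists of the following subsets of $N$:
\begin{itemize}
\item[(a)] all sets of size at most $k$, and their complements;
\item[(b)] all sets $N\cap(\Ch(P)\cup\Sib(P'))\setminus(P\cup P')$, where $P,P'\subseteq N$ are disjoint and $|P|+|P'|\leq2a$;
\item[(c)] the outputs of all runs of weight at least $\theta$, from any of the $m+1$ start sets.
\end{itemize}
By Hoeffding's inequality, there are $O(2^me^{-2(0.0375)^2m})=O(1.9944^m)$ sets of type (a).
There are at most $\sum_{j\leq0.15m}\binom mj2^j\leq1.7^m$ of type (b).
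For type (c), the weights of the options at a branching step sum to $0.9999$ in the first loop and to $0.78$ in the second.
Thus each level of a search tree has total weight at most $1$, and has at most $1/\theta$ nodes of weight at least $\theta$.
The depth is at most $m$, so abandoning a run when its weight falls below $\theta$ lists type (c) in time $O^*(1.992^m)$.

\emph{Peeling.}
Fix a feasible $I$, and put $W=N\setminus I$.
For nonempty $W'\subseteq W$, the set $W'\cup S$ is not a hedge.
So either $\GG[W'\cup S]$ has a maximal district disjoint from $S$, or it has a vertex that is not an ancestor of $S$.
In the second case, the last such vertex in a topological order has no child in $W'\cup S$.
Starting from $W'=W$, repeatedly remove such a district (a \emph{bidirected piece}) or such a childless vertex (a \emph{directed piece}).
This partitions $W$ into pieces $W_1,W_2,\dots$.
Put $\Gamma(v)=\Sib(v)$ if $v$ lies in a bidirected piece, and $\Gamma(v)=\Ch(v)$ otherwise.
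By construction,
\begin{equation}\label{eq:peel}
\Gamma(W_i)\subseteq I\cup W_1\cup\dots\cup W_i\qquad\text{for all }i.
\end{equation}
Call $E\subseteq W$ \emph{closed} if $\Gamma(E)\subseteq E\cup I$, and then put $\partial E=\Gamma(E)\setminus E\subseteq I$.
Closed sets are unions of pieces, and each set $W_1\cup\dots\cup W_i$ is closed.

\emph{Claim 1. If $E$ is closed, then every hedge that avoids $\partial E$ avoids $E$.}

Suppose that a hedge $F$ avoids $\partial E$, and let $W_i$ be the first piece of $E$ that meets $F$.
By closedness and \eqref{eq:peel}, $\Gamma(W_i)\cap F\subseteq W_i$.
If $W_i$ is directed, its vertex has no child in $F$, so it is not an ancestor of $S$ in $\GG[F]$.
If $W_i$ is bidirected, no bidirected edge joins $F\cap W_i$ to the rest of $F$, which contains $S$.
Both cases contradict that $F$ is a hedge.

If $|I|\leq k$ or $|W|\leq k$, then $I$ is its own handle and has type (a).
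Assume from now on that $|I|,|W|>k$.
Then $2\leq a<|W|$.

\emph{Claim 2. If $E$ is closed, $|E|\geq a$ and $\partial E\in\JJ$, then $\JJ$ contains a handle of $I$.}

If $|\partial E|\geq k$, take $J=\partial E$.
Otherwise extend $\partial E$ to a set $J\subseteq I$ of size $k$, which has type (a).
In both cases Claim~1 gives $|h(N\setminus J)|\leq m-|J|-|E|\leq m-k-a=k$.

Let $i$ be the first index with $|W_1\cup\dots\cup W_i|\geq a$.
Put $A=W_1\cup\dots\cup W_{i-1}$ and $K=W_i$, so that $|A|<a$.
If $|K|\leq a$, then $\partial(A\cup K)$ has type (b), and Claim~2 applies.
We may therefore assume that $|K|>a$, and hence that $K$ is bidirected.

\emph{The two sides.}
Let $Q\cup S$, with $Q\subseteq W\setminus A$, be the maximal district of $\GG[(W\setminus A)\cup S]$ containing $S$.
The set $K$ is another maximal district of this graph.
Let $B$ be either $K$ or $Q\cup S$.
Every sibling of $B$ outside $B$ lies in $I\cup A$.
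A sibling in $A$ must belong to a directed piece, because $\Gamma(A)\subseteq I\cup A$.

Consequently, Algorithm~\ref{alg:explore} has the following run, started from a vertex of $K$ or from $S$, respectively.
It marks vertices of $B$ as \textsf{core}, vertices of $I$ as \textsf{intervene}, and vertices of $A$ according to their piece.
The first loop marks all of $B$ and all its siblings.
The second loop meets only vertices of $I\cup A$.
At the end, the marked vertices of $A$ form a closed set $A_B$, and the output is
\[
J_B=(\Sib(B)\cap I)\cup\partial A_B.
\]

One of these two runs chooses the mark \textsf{core} at most $(|K|+|Q|)/2$ times.
Since $K,Q,I,A$ are disjoint, its weight is at least
\[
0.57^{|K|+|Q|+|I|}\,0.105^{|A|}\ \geq\ 0.57^{m-|A|}\,0.105^{|A|}\ \geq\ \theta.
\]
So its output belongs to $\JJ$.

If this run has $B=K$, then $K\cup A_B$ is closed, has more than $a$ vertices, and satisfies $\partial(K\cup A_B)=J_B$.
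Claim~2 applies.

If it has $B=Q\cup S$, suppose that a hedge $F$ avoids $J_B$.
By Claim~1, $F$ also avoids $A_B$, so it contains no sibling of $B$ outside $B$.
As $F$ is a district containing $S$, we get $F\subseteq Q\cup S$, which contradicts the feasibility of $I$.
Thus $h(N\setminus J_B)=\emptyset$, and $J_B$ is a handle.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:single}]
Every hedge avoiding $J$ lies in $h(N\setminus J)\cup S$.
So each term in \eqref{eq:formula} is the cost of a feasible set.
Conversely, let $I$ be optimal, and let $J\in\JJ$ be a handle of $I$.
The set $I\cap h(N\setminus J)$ is disjoint from $J$ and meets all hedges inside $h(N\setminus J)\cup S$.
Hence the term for $J$ is at most $C(I)$, which proves \eqref{eq:formula}.

The table \eqref{eq:table} has $O(1.9944^m)$ entries with $|U|\leq k$.
The family $\JJ$ and all values of $h$ are independent of the costs.
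So \eqref{eq:table} and \eqref{eq:formula} define a circuit of size $1.9944^m m^{O(1)}=O(1.995^m)$, which can be built in the stated time.
Tracing back the minima recovers an optimal experiment.
\end{proof}

\subsection{Results of Section~\ref{sec:multi}}

\begin{proof}[Proof of Lemma~\ref{lem:embed}]
Put $t=\lceil w\Delta/\delta\rceil$ and $r=2tw\Delta$.

\emph{Groups and colors.}
Each set of $\EE$ meets fewer than $w\Delta$ others.
Greedy coloring therefore splits $\EE$ into at most $w\Delta$ subfamilies of pairwise disjoint sets.
Cut each subfamily into \emph{groups} of $t$ sets, with at most one smaller group.
Since $|\EE|\leq\Delta\nu$, there are at most $\Delta\nu/t+w\Delta$ groups.

Say that two distinct sets \emph{conflict} if one of them meets a member of the other's group.
At most $tw\Delta$ sets meet a given group, and a given set meets at most $w\Delta$ groups.
Both counts include the set itself, so each set conflicts with fewer than $r$ others.
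Color the sets with $1,\dots,r$ so that conflicting sets receive different colors.
This gives the following property.
\begin{itemize}
\item[$(*)$] If an element lies in a member of the group of $E$, and also in a set with the color of $E$, then it lies in $E$.
\end{itemize}

\emph{The graph.}
The vertices are the elements of $\Omega$, the treatments $x,z$, the outcomes $y_1,\dots,y_r$, and vertices $p_{g,1},\dots,p_{g,w}$ for each group $g$.
Their number is at most $(1+\delta)\nu+w^2\Delta+r+2$.
Write each set $E$ as a list $(e_1,\dots,e_w)$, repeating elements if necessary.
The edges are:
\begin{itemize}
\item $u\to z$ for each $u\in\Omega$, and $z\to y_\ell$, $x\to y_\ell$, $x\leftrightarrow y_\ell$ for each $\ell$;
\item the chain $z\leftrightarrow p_{g,1}\leftrightarrow\dots\leftrightarrow p_{g,w}$ for each group $g$;
\item for each set $E$ with group $g$ and color $\ell$, the edge $p_{g,w}\leftrightarrow y_\ell$, and the edges $p_{g,j}\to e_j$ and $e_j\leftrightarrow y_\ell$ for all $j$.
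\end{itemize}
The graph is acyclic.
We have $S=Y=\{y_1,\dots,y_r\}$, and each $\{y_\ell\}$ is a district of the query.

\emph{The hedges.}
The set $\{x,y_\ell\}$ is a hedge for $y_\ell$.
So is
\[
F_E=E\cup\{p_{g,1},\dots,p_{g,w},z,y_\ell\}
\]
for each set $E$ with color $\ell$ and group $g$.

Conversely, let $F$ be a hedge for $y_\ell$ with $x\notin F$.
It contains no other outcome, as outcomes have no children.
It contains a parent of $y_\ell$, which must be $z$.
A bidirected path in $F$ from $z$ to $y_\ell$ must traverse the whole chain of a group $g$ that has a member $E$ of color $\ell$.
Each $p_{g,j}$ has a child $u\in F$, and $u$ is the $j$th entry of a member of $g$.
The only possible sibling of $u$ in $F$ is $y_\ell$, so $u$ lies in a set of color $\ell$.
By $(*)$, $u\in E$.
Since the members of $g$ are disjoint, $u=e_j$.
Hence $F\supseteq F_E$.

It follows that, for $H\subseteq\Omega$, the experiment $H\cup\{x\}$ identifies all districts if and only if $H$ is a hitting set of $\EE$.

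\emph{The costs.}
Let $C_0$ be $1$ on $\Omega$, $\nu+1$ on $x$, and $2\nu+2$ elsewhere.
The experiment $\Omega\cup\{x\}$ identifies all districts at cost $2\nu+1$.
So an optimal family uses only vertices of $\Omega\cup\{x\}$, and uses $x$ at most once.
Because of the hedges $\{x,y_\ell\}$, only an experiment containing $x$ can identify a district.
That experiment must therefore identify all of them, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:thin}]
We use a standard consequence of the existence of expanders and the expander mixing lemma \citep{hoory}.
There is a constant $d$ such that, for infinitely many $q$, some simple $d$-regular graph on $\{1,\dots,q\}$ has an edge from $R$ to $R'$ whenever $|R|,|R'|>\delta q$.
The sets $R,R'$ need not be disjoint.
Fix such a graph, and an even constant $D$ large enough that
\[
\binom{D}{D/2}2^{-d/2}\geq2^{(1-\delta)D}\qquad\text{and}\qquad5D\leq2^{\delta D}.
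\]

\emph{The gadget.}
Suppose that $P,P'\subseteq\{0,1\}^{2D}$ each have $5D$ members, and that $P+P'\subseteq\{0,1\}^{2D}$.
Then $P$ and $P'$ are supported on disjoint sets of coordinates, so $|P+P'|=25D^2$.
A uniformly random function $f:\{0,1\}^{2D}\to\{0,1\}$ is constant on $P+P'$ with probability $2^{1-25D^2}$.
There are at most $2^{20D^2}$ such pairs.
We can therefore fix an $f$ that is constant on none of these sumsets.

\emph{The family.}
Let $\Omega$ consist of $q$ blocks $\Omega_i$ of size $D$, so that $\nu=qD$.
For $H\subseteq\Omega$, write $H_i=H\cap\Omega_i$, and call $H$ \emph{balanced} if $|H_i|=D/2$ for all $i$.
Each balanced set determines a bit $f(H_i,H_j)$ for each of the $dq/2$ edges $ij$, where $i<j$.
Let $(c_{ij})$ be a most frequent vector of bits, and let $\FF$ be the family of balanced sets that produce it.
Then
\[
|\FF|\geq\binom D{D/2}^q2^{-dq/2}\geq2^{(1-\delta)\nu}.
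\]

Let $\EE$ contain all subsets of size $D/2+1$ of each block.
For each edge $ij$, and all $\sigma\subseteq\Omega_i$ and $\sigma'\subseteq\Omega_j$ of size $D/2$ with $f(\sigma,\sigma')\neq c_{ij}$, add the set $(\Omega_i\setminus\sigma)\cup(\Omega_j\setminus\sigma')$.
The sets of the first kind force $|H_i|\geq D/2$ in a hitting set, and every balanced set meets them.
A balanced set misses a set of the second kind exactly when $(H_i,H_j)=(\sigma,\sigma')$.
So $\FF$ is the family of minimum-size hitting sets, and we may take $w=D$ and $\Delta=2^D+d4^D$.

\emph{Thinness.}
Let $B,B'\subseteq\mathbb{N}^\Omega$ be nonempty with $B+B'\subseteq\FF$.
Their members are $0/1$ vectors.
Let $R$ be the set of indices $i$ for which $B$ has at least $5D$ distinct restrictions to $\Omega_i$, and define $R'$ in the same way from $B'$.

Suppose that an edge $ij$ has one end in $R$ and the other in $R'$.
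Then $B$ and $B'$ each have at least $5D$ distinct restrictions to $\Omega_i\cup\Omega_j$.
The function $f$ equals $c_{ij}$ on all their sums, contrary to its choice.
So, by symmetry, we may assume $|R|\leq\delta q$.
Then $|B|\leq2^{D\delta q}(5D)^q\leq2^{2\delta\nu}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Apply Lemma~\ref{lem:embed} to the set system of Lemma~\ref{lem:thin}.
Let $\FF$ be its family of minimum-size hitting sets, and let $\nu$ be large enough that $\tau=2^{2\delta\nu}\geq2$.
Consider a circuit of size $s$ that solves the instance.
The two steps below follow \citet{jerrum} and \citet{gashkov}, respectively.

\emph{Extracting $\FF$.}
Evaluate the circuit at $C_0$, and replace each minimum gate whose two inputs differ by its smaller input.
By continuity, the output is unchanged near $C_0$.
Associate a set $P_g\subseteq\mathbb{N}^V$ with each remaining gate $g$.
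An input $C(v)$ receives the unit vector of $v$, and a constant receives the zero vector.
A minimum gate receives the union of the sets of its inputs, and a sum gate receives their sumset.
By induction, the value of $g$ at $C_0+\eta$ equals its value at $C_0$ plus $\min_{p\in P_g}\langle p,\eta\rangle$.

As $C_0$ is positive, Lemma~\ref{lem:embed} gives
\[
\OPT(C_0+\eta)=\OPT(C_0)+\min_{H\in\FF}\langle\mathbf{1}_{H\cup\{x\}},\eta\rangle
\]
for all sufficiently small $\eta\in\mathbb{R}^V$.
Hence the set at the output has the same convex hull as $\{\mathbf{1}_{H\cup\{x\}}:H\in\FF\}$.
The integer points of a $0/1$ polytope are exactly its vertices, so these two sets are equal.
Now delete the coordinates outside $\Omega$ from all vectors.
This commutes with unions and sumsets, and the set at the output becomes $\FF$.

\emph{Counting.}
We show that $|\FF|\leq s\tau^3$, and may assume $|\FF|>\tau$.
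Call $g$ \emph{large} if $|P_g|>\tau$, and put $B_g=\{b\in\mathbb{N}^\Omega:P_g+b\subseteq\FF\}$.
By thinness, $|B_g|\leq\tau$ for every large gate.

Given $H\in\FF$, walk backward from the output through large gates $g$, maintaining a decomposition $\mathbf{1}_H=p+b$ with $p\in P_g$ and $b\in B_g$.
Initially $b=0$.
At a minimum gate, move to a large input whose set contains $p$, if there is one.
At a sum gate with inputs $g',g''$, write $p=p'+p''$ with $p'\in P_{g'}$ and $p''\in P_{g''}$.
If an input, say $g'$, is large, move to it with the decomposition $p'+(p''+b)$.

Inputs of the circuit are not large, so the walk stops at a minimum gate or a sum gate.
At a given stopping gate, there are at most $\max(2\tau,\tau^2)=\tau^2$ possibilities for $p$, and at most $\tau$ for $b$.
This proves $|\FF|\leq s\tau^3$.

Therefore $s\geq2^{(1-7\delta)\nu}$, while $n\leq(1+\delta)\nu+O(1)$.
For sufficiently small $\delta$ and large $\nu$, we obtain $s\geq(2-\varepsilon)^n$.
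The number $r$ depends only on $\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reduction}]
Fix $w$ and $\delta>0$.
The sparsification lemma \citep{ipz} gives a constant $\kappa$ and an $O^*(2^{\delta\nu})$-time algorithm with the following property.
It replaces a system of sets of size at most $w$ by at most $2^{\delta\nu}$ such systems, each with at most $\kappa\nu$ sets.
A set hits the original system if and only if it hits one of the new systems.

In each new system, at most $\delta\nu$ elements lie in more than $\Delta=\lceil w\kappa/\delta\rceil$ sets.
Branch on which of these elements are chosen.
Delete the sets that are hit, remove the unchosen elements from the other sets, and discard the branch if a set becomes empty.
Solve each remaining instance through Lemma~\ref{lem:embed}.
The total time is $O^*(2^{2\delta\nu}c^{(1+\delta)\nu})$, which is $O^*((c')^\nu)$ for small $\delta$.
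\end{proof}

\subsection{Results of Section~\ref{sec:adjust}}

\begin{proof}[Proof of Lemma~\ref{lem:criterion}]
An admissible experiment identifies every district, so it avoids $S$.
If $I$ avoids $S$, then $\mathbb{P}_X(Y)=\mathbb{P}_{X\cup I}(Y)$, and the intervened model ranges over all models of $\GG[V\setminus I]$.
Thus $I$ is admissible if and only if $(X_I,Y)$ has an ordinary adjustment set in that graph.
The case $X_I=\emptyset$ is immediate.

Replace each bidirected edge of $\GG[V\setminus I]$ with a latent common parent.
The non-initial vertices of proper causal paths from $X_I$ to $Y$ are those of $M_I$.
The first edges of these paths are the edges from $X_I$ into $S$.
Let $\mathcal{D}$ be the DAG obtained by deleting these edges.
Call an observed vertex \emph{allowed} if it lies outside $X_I\cup Y\cup M_I$ and is not a descendant of $M_I$ in $\GG[V\setminus I]$.

We use two results of \citet{zander}.
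By their constructive back-door criterion, the adjustment sets are exactly the sets of allowed vertices that d-separate $X_I$ from $Y$ in $\mathcal{D}$.
By their Lemma~1, such a set exists if and only if the set $Z_0$ of allowed ancestors of $X_I\cup Y$ in $\mathcal{D}$ is one.
The observed ancestors of $X_I\cup Y$ in $\mathcal{D}$ are exactly $A_I$, as one sees by stopping each directed path at its first vertex in $X_I\cup Y$.

Suppose that (i) fails, with $v\to v'$, $v\in M_I$ and $v'\in A_I\setminus S$.
A directed path from $v'$ to $Y$ in $\GG[V\setminus I]$ meets $X_I$ before it meets $S$.
Stop it at its first vertex in $X_I$.
Also, $v$ has a directed path to $Y$ inside $M_I$.
Together with $v\to v'$, these paths connect $X_I$ to $Y$ in $\mathcal{D}$ with no collider and no allowed vertex.
So no adjustment set exists.

Suppose now that (i) holds.
Then every descendant of $M_I$ in $\GG[A_I]$ lies in $M_I$, so $Z_0=A_I\setminus(X_I\cup Y\cup M_I)$.
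Consider the moral graph of the subgraph of $\mathcal{D}$ induced by the ancestors of $X_I\cup Y$.
By \citet{lauritzen}, $Z_0$ fails to d-separate if and only if this graph has a path from $X_I$ to $Y$ that avoids $Z_0$.
Every vertex of $M_I$ reaches $Y$ inside $M_I$.
So it is equivalent to ask for a path from $X_I$ to $M_I\cup Y$ whose inner vertices are all latent.

Attach to each vertex the subset of $A_I$ formed by its children in $\mathcal{D}$ and, if it is observed, the vertex itself.
Two vertices are adjacent in the moral graph exactly when their attached sets meet.
The set attached to a latent vertex consists of the endpoints of its bidirected edge that lie in $A_I$.
The sets attached to $X_I$ have union $L_I\cap A_I$.
By (i), those attached to $M_I\cup Y$ have union $R_I\cap A_I$.
Hence such a path exists if and only if (ii) fails.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:adjust}]
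\emph{Hardness.}
Take a vertex cover instance with vertex set $\Omega$.
Create edges $x\to y$ and $u\to x$ for $u\in\Omega$.
For each edge $e=\{u,v\}$, add vertices $e_u,e_v$ and edges
\[
e_u\to u,\qquad e_v\to v,\qquad x\leftrightarrow e_u\leftrightarrow e_v\leftrightarrow y.
\]
Let $X=\{x\}$ and $Y=\{y\}$, with cost $1$ on $\Omega$ and infinite cost elsewhere.
For $I\subseteq\Omega$, condition (i) holds, $L_I=\{x\}$ and $R_I=\{y\}$.
Moreover, $e_u\in A_I$ exactly when $u\notin I$.
So $I$ is admissible if and only if it is a vertex cover.

For the upper bounds, put $U=V\setminus(S\cup X)$.
We give two methods.
Each generates candidates, tests them by Lemma~\ref{lem:criterion}, and returns the cheapest admissible one.
Fix an optimal $I$, and put $D=U\setminus A_I$.
It suffices to show that each method generates an admissible $I'$ with $C(I')\leq C(I)$.
Recall that every directed path from $U$ to $Y$ passes through $X$.
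Vertex cuts below may include the endpoints of paths, and are computed by maximum flow.

\emph{First method.}
Guess $X_I$, which determines $M_I,L_I,R_I$.
Put $V'=S\cup U\cup X_I$.
Search the bidirected edges of $\GG[V']$, starting from $L_I\cap V'$.
On first reaching a vertex of $U$, including at the start, branch on whether it lies in $A_I$.
Continue from that vertex only if the answer is yes.
Output the set $\Sigma$ of vertices with answer no.
Perform a second search in the same way, starting from $R_I\cap V'$.

Consider the two runs with correct answers.
By (ii), their sets of yes-vertices are disjoint.
Each outputs a set $\Sigma\subseteq D$ such that no district of $\GG[V'\setminus\Sigma]$ meets both $L_I$ and $R_I$.
Give yes the weight $\varphi^{-2}$ and no the weight $\varphi^{-1}$.
These weights sum to $1$, and the run with fewer yes-vertices has weight at least $\varphi^{-|U|}$.
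As in Lemma~\ref{lem:handles}, all runs of at least this weight can be listed in time $O^*(\varphi^{|U|})$.

For each output $\Sigma$, find a cheapest $J\subseteq U$ meeting all directed paths in $\GG[V']$ from $\Sigma\cup(\Ch(M_I)\cap U)$ to $X_I$.
Generate $I'=J\cup(X\setminus X_I)$.
For a correct run, all these paths start in $D$, by (i).
Thus $I\cap U$ is a valid cut, and $C(I')\leq C(I)$.
Moreover, $X_{I'}=X_I$, and $A_{I'}\subseteq V'$ avoids $\Sigma\cup(\Ch(M_I)\cap U)$.
Condition (i) for $I$ also gives $\Ch(M_I)\cap X_I=\emptyset$.
So $I'$ satisfies (i) and (ii).
The total time is $O^*(2^{|X|}\varphi^{n-|X|})$.

\emph{Second method.}
Put $M=M_I$, and let $R$ be the union of the maximal districts of $\GG[A_I]$ that meet $R_I$.
By (ii), $R$ avoids $L_I$ and hence avoids $X$.
A vertex of $S$ lies in $M$, in $R\setminus M$, or in neither.
A vertex of $U$ lies in $D$, in $R$, or in neither.
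We can therefore guess $(M,R,D)$ in $3^{n-|X|}$ ways.

Let $X^*$ be the set of treatments $x$ such that
\[
x\notin\Ch(M\cup Y),\qquad\Sib(x)\cap R=\emptyset,\qquad\Ch(x)\cap S\subseteq M,\qquad\Ch(x)\cap U\cap R=\emptyset.
\]
Find a cheapest $J\subseteq U\cup X^*$ meeting all directed paths from $D$ to $X^*$ in $\GG[S\cup U\cup X^*]$.
Generate $I'=J\cup(X\setminus X^*)$.

For the correct guess, (i) and (ii) give $X_I\subseteq X^*$.
Thus $X\setminus X^*\subseteq I$.
Also $I\cap(U\cup X^*)$ is a valid cut, because $D$ avoids $A_I$.
Hence $C(I')\leq C(I)$.
By construction,
\[
X_{I'}\subseteq X^*,\qquad M_{I'}\subseteq M,\qquad A_{I'}\subseteq(A_I\setminus X)\cup X^*.
\]
A child of $M$ outside $S$ lies in $D$ or in $X\setminus X^*$, so $I'$ satisfies (i).
The definitions of $R$ and $X^*$ show that $R$ contains $R_{I'}\cap A_{I'}$, avoids $L_{I'}$, and has no bidirected edge to $A_{I'}\setminus R$.
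So $I'$ satisfies (ii).
The total time is $O^*(3^{n-|X|})$.

Use the first method if $|X|\leq0.471n$, and the second otherwise.
Both need only polynomial space, and both $2^{0.471}\varphi^{0.529}$ and $3^{0.529}$ are below $1.79$.
\end{proof}

\end{document}
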